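# How Many Times Can the Solution of a Trust-Region Subproblem Jump Along a Line?

Claude

*Autonomous unpublished manuscript*

## Abstract

The solution of the trust-region subproblem can depend discontinuously on the data only in the hard case. We ask how many jumps can occur when the data move along a straight line and the radius is fixed. In $n\ge2$ variables the largest possible number is $n(n+1)/2$. More precisely, let the Hessian move in a given direction that is not a multiple of the identity and has eigenvalue multiplicities $n_i$, and let the gradient be a polynomial of degree at most $k$ in the parameter. Then the maximum is $kn+\sum_{i<j}n_in_j$, where for $k=0$ jumps at singular positive semidefinite Hessians are not counted. The positions of these jumps can be prescribed arbitrarily. The extremal problems are built by repeated bordering. In contrast, a Gaussian line contains $n^{1/6+o(1)}$ potential hard cases on average. Applications are given to duality gaps under two quadratic constraints and to the numerical range.

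## 1 Introduction

Consider the trust-region subproblem

$$\min\ \tfrac12x^TAx+g^Tx\qquad\text{s.t.}\quad\|x\|\le\Delta,\tag{1}$$

where $A$ is real symmetric of order $n$, $g\in\mathbb R^n$, $\Delta>0$, and the norm is Euclidean. Write $\delta_1\le\dots\le\delta_n$ for the eigenvalues of $A$ and $\mathcal S_1$ for the eigenspace of $\delta_1$. The condition $g\perp\mathcal S_1$ is called a *potential hard case*. Only under this condition can (1) have several solutions.

The treatment of this case has shaped the algorithms for (1), including those of Moré and Sorensen [11], Sorensen [14], and Rendl and Wolkowicz [12]. The last two work with the bordered matrix

$$B_\alpha=\begin{pmatrix}\alpha&g^T\\ g&A\end{pmatrix}.$$

Santos and Sorensen [13] characterize the hard case through the eigenvectors of $B_\alpha$ whose first component vanishes, and obtain one iteration for all cases. They report that the hard case seemed to arise often in practice. The continuity of the solution set near a given instance is studied by Lee, Tam and Yen [10].

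These works concern one instance and its neighborhood. Here we ask how often the hard case can interrupt the simplest continuation between two instances. We take

$$A(t)=A_0+tE,\qquad g(t)=g_0+tg_1+\dots+t^kg_k,\qquad t\in\mathbb R.\tag{2}$$

A straight line in the data has $k=1$, and a fixed gradient has $k=0$. We have not found this question in the literature. Its answer is the number

$$N=N(E,k)=kn+\sum_{i<j}n_in_j,\tag{3}$$

where the $n_i$ are the multiplicities of the distinct eigenvalues of $E$. There are at most $N$ jumps, leaving aside those with $\delta_1=0$ when $k=0$. If $E$ is not a multiple of $I$, every set of $N$ real numbers is the set of jumps of some path (2).

For generic paths the upper bound has a classical explanation: the controllability determinant $\det[g,Ag,\dots,A^{n-1}g]$ vanishes at each potential hard case. Its roots, however, may be complex, and a real root may belong to any of the $n$ eigenvalues. For $k=0$ they correspond to the contact points of the curve $\det(A(t)-\lambda I)=0$ with an interlacing curve. Kummer, Naldi and Plaumann [9] study the reality of such contact points. We need all of them to be real and to belong to the *smallest* eigenvalue. Solving linear equations for $g$ guarantees only $(k+1)n-1$ prescribed roots, whereas $N$ is in general quadratic in $n$.

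Our construction applies the bordering of [13, 14] repeatedly. Geometrically, each step perturbs the union of a curve and a line, a device that goes back to Harnack [7]. The additional ingredient is a division lemma, which exchanges one degree of the gradient for one row and column of the matrix.

The upper bound is proved in §2 and the construction is given in §3. Random lines are analyzed in §4. An example and two applications follow in §5, and §6 contains closing remarks.

## 2 Structure of the Problem Along a Line

We begin with the standard description of the solution set $X$ of (1). Put $p=-(A-\delta_1I)^\dagger g$, where $\dagger$ denotes the Moore–Penrose inverse.

**Lemma 1:** *The set $X$ has more than one point if and only if $\delta_1\le0$, $g\perp\mathcal S_1$ and $\|p\|<\Delta$. In that case*

$$X=\{p+z:\ z\in\mathcal S_1,\ \|z\|^2=\Delta^2-\|p\|^2\}$$

*if $\delta_1<0$, and the same formula holds with $\|z\|^2\le\Delta^2-\|p\|^2$ if $\delta_1=0$. If $g\not\perp\mathcal S_1$, the solution is $-(A-\lambda I)^{-1}g$ for some $\lambda<\delta_1$.*

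**Proof:** This follows from the optimality conditions; see [11] and [13, §2]. □

Fix $\Delta$, and let $X(t)$ be the solution set for the data (2). A *jump* is a value of $t$ at which $X(t)$ is discontinuous in the Hausdorff metric. Limits of solutions are solutions and the ball is compact, so there is no jump where $X(t)$ is a single point.

The controllability determinant can vanish identically, and the hard case can persist on an interval. We therefore need a substitute for this determinant. By Rellich's theorem [8, Ch. II, §6],

$$A(t)=\sum_{i=1}^r\mu_i(t)P_i(t),$$

where the *branches* $\mu_i$ are distinct real analytic functions on $\mathbb R$, and the $P_i$ are analytic orthogonal projectors of constant rank $m_i$ with sum $I$. Put

$$w_i(t)=\|P_i(t)g(t)\|^2,\qquad\mathcal I=\{i:w_i\not\equiv0\}.$$

Let $c_i$ be the first function in the list $w_i,\ m_i\mu_i^2,\ m_i$ that is not identically zero. When $k=0$, omit the middle entry from this list. Define

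$$F=\prod_{i=1}^rc_i\prod_{i<j}(\mu_i-\mu_j)^2,\qquad F_0=\prod_{i\in\mathcal I}w_i\prod_{\substack{i<j\\ i,j\in\mathcal I}}(\mu_i-\mu_j)^2.$$

**Lemma 2:** *The functions $F$ and $F_0$ are nonzero, nonnegative polynomials of degree at most $2N$. If $E$ is not a multiple of $I$ and $|\mathcal I|<n$, then $\deg F_0<2N$.*

**Proof:** Both functions are products of nonnegative analytic functions, none identically zero. For any $m$ nodes $\mu_i$ and weights $\omega_i$, the Vandermonde factorization gives

$$\det\Big(\sum_i\omega_i\mu_i^{a+b}\Big)_{a,b=0}^{m-1}=\prod_i\omega_i\prod_{i<j}(\mu_i-\mu_j)^2.\tag{4}$$

Take the nodes indexed by $\mathcal I$ and $\omega_i=w_i$. The entries on the left are then $g^TA^{a+b}g$, so $F_0$ is a polynomial.

Next take all $r$ nodes and $\omega_i=w_i+s\,m_i\mu_i^2+s^2m_i$, omitting the middle term when $k=0$. With the same omission, the entries become

$$g^TA^{a+b}g+s\operatorname{tr}A^{a+b+2}+s^2\operatorname{tr}A^{a+b}.$$

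The determinant is a polynomial in $(t,s)$. By (4), its lowest nonzero coefficient as a polynomial in $s$ is $F$. Hence $F$ is a polynomial.

To bound the degrees, let $t\to+\infty$. By Weyl's inequality, the ordered eigenvalues of $A(t)$ are within $\|A_0\|$ of those of $tE$. They thus form clusters of sizes $n_1,n_2,\dots$, and each branch eventually stays in one cluster. The difference $\mu_i-\mu_j$ is bounded within a cluster and is $O(t)$ otherwise. At most $\sum_{i<j}n_in_j$ pairs of branches lie in different clusters. Since every $c_i$ and $w_i$ is $O(t^{2k})$, both polynomials are $O(t^{2N})$.

If there are at least two clusters and $|\mathcal I|<n$, strictly fewer such pairs occur in $F_0$. This proves the last assertion. □

**Theorem 1:** *Every path (2) has at most $N$ jumps with $\delta_1(t)\ne0$. If $k\ge1$, it has at most $N$ jumps altogether.*

**Proof:** The real roots of $F$ have even multiplicity, so there are at most $N$ of them. Let $F(t_0)\ne0$, and assume $\delta_1(t_0)\ne0$ if $k=0$. We show that $t_0$ is not a jump. We may suppose that $X(t_0)$ has more than one point.

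The branches take distinct values near $t_0$. Number them so that $\delta_1=\mu_1$ there. Lemma 1 gives $w_1(t_0)=0$, $\mu_1(t_0)\le0$ and $\|p(t_0)\|<\Delta$. Because $c_1(t_0)\ne0$, we have $w_1\equiv0$, and either $\mu_1(t_0)<0$ or $\mu_1\equiv0$.

Both $P_1$ and $p=-\sum_{i\ge2}P_ig/(\mu_i-\mu_1)$ are continuous near $t_0$. One of the two formulas of Lemma 1 therefore describes $X(t)$ throughout a neighborhood of $t_0$, and $X(t)$ is continuous there. □

The exception for $k=0$ is needed. The path $A(t)=\operatorname{diag}(1+t,1-t)$, $g=0$, has $N=1$ and jumps at $t=\pm1$.

## 3 The Construction

We build $A(t)$ one row and column at a time. At intermediate stages the role of $g(t)$ is played by a vector of polynomials in two variables $(t,\lambda)$, evaluated at $\lambda=\delta_1(t)$.

### 3.1 Interpolation Spaces

Define

$$U_e=\operatorname{span}\{1,\ et-\lambda\}\quad(e\in\mathbb R),\qquad U_\infty=\operatorname{span}\{1,\ t\}.$$

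For a list $\sigma=(\sigma_1,\dots,\sigma_D)$ with entries in $\mathbb R\cup\{\infty\}$, let $\mathcal P(\sigma)$ be the span of the products $u_1\cdots u_D$ with $u_i\in U_{\sigma_i}$. The empty list gives the constants. We write $(\sigma,e)$ for the list with $e$ appended, and $K(\sigma;e)$ for the number of entries of $\sigma$ that differ from $e$.

Consider a line $\lambda=a(t)$ of slope $e$. On this line $U_e$ restricts to the constants, and every other $U_{\sigma_i}$ restricts bijectively onto the affine functions of $t$. Hence $\mathcal P(\sigma)$ restricts onto the polynomials of degree at most $K=K(\sigma;e)$.

Given distinct numbers $\tau_1,\dots,\tau_K$, assign them to the entries of $\sigma$ that differ from $e$. If $\tau_j$ is assigned to $\sigma_i$, let $q_i\in U_{\sigma_i}$ be the element that restricts to $t-\tau_j$. If $\sigma_i=e$, let $q_i=1$. Then

$$q=q_1\cdots q_D\in\mathcal P(\sigma),\qquad q(t,a(t))=\prod_{j=1}^K(t-\tau_j).\tag{5}$$

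Now let $A(t)=A_0+tE$ have order $m$, and let $G\in\mathcal P(\sigma)^m$. Where $\delta_1(t)$ is simple, choose locally a smooth unit eigenvector $v(t)$ and set

$$f(t)=G(t,\delta_1(t))^Tv(t).$$

We say that $E$ and $\sigma$ *realize* a finite set $J\subset\mathbb R$ if there are a symmetric $A_0$ and a vector $G\in\mathcal P(\sigma)^m$ with the following properties.

**(a)** For each $t\in J$, the eigenvalue $\delta_1(t)$ is simple, $f(t)=0$ and $f'(t)\ne0$.

**(b)** The derivative of the map $(A_0,G)\mapsto(f(t))_{t\in J}$ is surjective at this pair.

**(c)** If $m\ge2$, then for each $t\in J$ the vector $v(t)$ is not an eigenvector of $E$.

Property (a) is the goal. Property (b) will keep the zeros in place under perturbation, and (c) will allow repeated eigenvalues in $E$. Multiplying $f$ by a smooth nonvanishing function of $t$ and the data does not affect (a) or (b).

### 3.2 Division

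Adding a vector of the form $(A(t)-\lambda I)W(t,\lambda)$ to $G$ does not change $f$. We use this freedom to put $G$ in a form that a border can reproduce.

**Lemma 3:** *Let $a(t)$ be affine with slope $e$, let $\ell=a(t)-\lambda$, and let $q$ be given by (5). Suppose that every matrix $A(\tau_j)-a(\tau_j)I$ is nonsingular. Then each $G\in\mathcal P(\sigma,e)^m$ can be written as*

$$G=\ell H-q\,b+(A(t)-\lambda I)W,\qquad H,W\in\mathcal P(\sigma)^m,\quad b\in\mathbb R^m.\tag{6}$$

**Proof:** Put $M=A(t)-\lambda I$. We first claim that for every $i$,

$$U_{\sigma_i}^m\subset q_i\mathbb R^m+\ell\,\mathbb R^m+M\mathbb R^m.\tag{7}$$

If $\sigma_i=e$, this holds because $q_i=1$ and $U_e=\operatorname{span}\{1,\ell\}$. Otherwise $\ell$ and $q_i$ are affine coordinates in the plane, centered at one of the points $(\tau_j,a(\tau_j))$. Therefore $M=M_0+\ell M_1+q_iM_2$ with constant matrices, and $M_0$ is nonsingular. Multiplying this identity by $M_0^{-1}y$ shows that every constant vector $y$ belongs to the right side of (7). Since $U_{\sigma_i}=\operatorname{span}\{1,q_i\}$, the claim follows.

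Let $\mathcal P_i=\mathcal P(\sigma_1,\dots,\sigma_i)$. We show by induction that

$$\mathcal P_i^m\subset q_1\cdots q_i\,\mathbb R^m+\ell\,\mathcal P_i^m+M\mathcal P_i^m.$$

The case $i=0$ is trivial. To pass to $i+1$, multiply by $U_{\sigma_{i+1}}$, apply (7) to the first summand, and use $q_1\cdots q_i\in\mathcal P_{i+1}$.

The lemma follows from the case $i=D$ and the identity $\mathcal P(\sigma,e)=\mathcal P(\sigma)+\ell\,\mathcal P(\sigma)$. □

### 3.3 Bordering

The next lemma moves the last entry of the list into the matrix. It retains all previous zeros of $f$ and creates new ones.

**Lemma 4:** *Let $E$ have order $m$, and suppose that $E$ and $(\sigma,e)$ realize a nonempty set $J$. Let $J'$ be a set of $K(\sigma;e)$ real numbers. Assume that either*

*(i) $e\le\lambda_{\min}(E)$ and $J'$ lies to the right of $J$, or*

*(ii) $e\ge\lambda_{\max}(E)$ and $J'$ lies to the left of $J$.*

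*If $m=1$, assume that the inequality is strict. Then $\widetilde E=\operatorname{diag}(e,E)$ and $\sigma$ realize $J\cup J'$.*

**Proof:** Let $(A_0,G)$ satisfy (a)–(c). We treat (i). For (ii), exchange left and right in the choice of the line below.

*Choice of the line.* The function $\delta_1(t)-et$ is nondecreasing. Its derivative at $t_*=\max J$ is $v^T(E-eI)v$, which is positive by (c), or by the strict inequality if $m=1$. Choose $s>t_*$ to the left of $J'$, so close to $t_*$ that $\delta_1$ remains simple and this derivative remains positive on $[t_*,s]$, and that $f(s)\ne0$. Put $a(t)=\delta_1(s)+e(t-s)$. Then

$$a>\delta_1\ \text{ on }J,\qquad a<\delta_1\ \text{ on }J'.\tag{8}$$

Thus Lemma 3 applies with $\{\tau_j\}=J'$ and gives (6). Since $\ell$ vanishes at $(s,\delta_1(s))$ and $f(s)\ne0$, we obtain

$$b^Tv(s)\ne0.\tag{9}$$

We may replace $G$ by $G_1=\ell H-qb\in\mathcal P(\sigma,e)^m$. Indeed, for any symmetric $S$ and any $Z\in\mathcal P(\sigma,e)^m$, the pairs

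$$(A_0+S,\ G_1+Z)\qquad\text{and}\qquad(A_0+S,\ G+Z+SW)$$

give the same $f$, because their second members differ by $(A(t)+S-\lambda I)W$. The map $(S,Z)\mapsto(S,Z+SW)$ is a linear bijection of the space of variations. So (b) is preserved, as are (a) and (c).

*The bordered problem.* For $\varepsilon\ne0$ define

$$\widetilde A(t)=\begin{pmatrix}a(t)&\varepsilon b^T\\ \varepsilon b&A(t)\end{pmatrix},\qquad\widetilde G=\begin{pmatrix}q/\varepsilon\\ H\end{pmatrix}\in\mathcal P(\sigma)^{m+1}.\tag{10}$$

The coefficient of $t$ in $\widetilde A$ is $\widetilde E$. From now on $a$ is fixed, while $z=(A_0,H,b,q)$ varies near the value $z_0$ just constructed. In particular, $q$ varies freely in $\mathcal P(\sigma)$.

By (8), the smallest eigenvalue $\lambda$ of $\widetilde A(t)$ is simple when $t$ is near $J\cup J'$ and $(z,\varepsilon)$ is near $(z_0,0)$. This eigenvalue and a unit eigenvector $(\nu,u^T)^T$ are smooth in $(t,z,\varepsilon)$. The new function is

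$$\widetilde f=q\nu/\varepsilon+H^Tu,$$

with all polynomials evaluated at $(t,\lambda)$.

Near a point of $J$, the first row of the eigenvalue equation gives $\nu=-\varepsilon b^Tu/(a-\lambda)$. Hence

$$(a-\lambda)\widetilde f=(\ell H-qb)^Tu.\tag{11}$$

The right side is smooth at $\varepsilon=0$, where it equals the function $f$ of the pair $(A_0,\ell H-qb)$. Near a point of $J'$ we use instead

$$\varepsilon\widetilde f=q\nu+\varepsilon H^Tu.\tag{12}$$

This is also smooth at $\varepsilon=0$, where it equals $q(t,a(t))$.

Let $\Phi(z,\varepsilon)$ list the right side of (11) on $J$ and the right side of (12) on $J'$. Then $\Phi(z_0,0)=0$.

*Placing the zeros.* We claim that $D_z\Phi(z_0,0)$ is surjective. At $\varepsilon=0$ the components in $J'$ depend only on $q$, and polynomial interpolation allows them to be varied arbitrarily. It remains to vary the components in $J$ with $q$ fixed. By Lemma 3, every variation of $G$ has the same first-order effect on $f$ as some variation of $(H,b)$. Property (b) then shows that variations of $(A_0,H,b)$ produce every vector in $\mathbb R^J$. This proves the claim.

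The implicit function theorem gives $z(\varepsilon)\to z_0$ with $\Phi(z(\varepsilon),\varepsilon)=0$. For small $\varepsilon$, the derivative $D_z\Phi$ remains surjective. The $t$-derivatives of (11) and (12) at the prescribed points remain nonzero, by (a) and (5). For fixed $\varepsilon\ne0$, the pair $(\widetilde A(0),\widetilde G)$ is an affine function of $z$. It therefore satisfies (a) and (b).

*Verification of (c).* Let $t\in J$. If $m\ge2$, the eigenvector tends to $(0,v(t)^T)^T$, which is not an eigenvector of $\widetilde E$. The same then holds for small $\varepsilon$. If $m=1$, both components of the eigenvector are nonzero by (9), while $\widetilde E$ has distinct diagonal entries.

Let $\tau\in J'$. The eigenvector is proportional to

$$\begin{pmatrix}1\\ -\varepsilon(A(\tau)-\lambda I)^{-1}b\end{pmatrix}.$$

Suppose that it is an eigenvector of $\widetilde E$ for a sequence of nonzero $\varepsilon\to0$. The eigenvalue must be $e$. In the limit, the vector $y=(A(\tau)-a(\tau)I)^{-1}b$, formed at $z_0$, satisfies $(E-eI)y=0$. It follows that $(A(t)-a(t)I)y=b$ for every $t$. Taking $t=s$ and multiplying by $v(s)^T$ gives $b^Tv(s)=0$, contrary to (9). □

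### 3.4 The Extremal Paths

We now apply Lemma 4 a total of $n-1$ times.

**Theorem 2:** *Let $E$ be symmetric and not a multiple of $I$, let $k\ge0$ and $\Delta>0$, and let $J$ be any set of $N(E,k)$ real numbers. There is a path (2) with the following properties.*

*(i) For $t\notin J$ the solution of (1) is unique.*

*(ii) For $t\in J$ we have $\delta_1(t)<0$ and there are exactly two solutions. They are the left and right limits of the unique solution.*

*The number of jumps remains $N$ under all sufficiently small perturbations of $A_0,g_0,\dots,g_k$.*

**Proof:** Order the eigenvalues $e_1,\dots,e_n$ of $E$ so that $e_1\ne e_2$ and each $e_j$ is either at most all its predecessors or at least all of them. To do so, start from two unequal neighbors in the sorted list and extend outward. After an orthogonal change of variables, $E=\operatorname{diag}(e_n,\dots,e_1)$. Define

$$\sigma^{(j)}=(\underbrace{\infty,\dots,\infty}_{k},e_n,\dots,e_{j+1}),\qquad K_j=K(\sigma^{(j)};e_j)=k+\#\{i>j:e_i\ne e_j\}.$$

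Then $\sigma^{(j-1)}=(\sigma^{(j)},e_j)$, $K_1\ge1$, and $\sum_jK_j=N$.

Partition $J$ as follows. For $j=n,n-1,\dots,2$, let $J_j$ consist of the $K_j$ largest remaining points if $e_j$ is at most all its predecessors, and of the $K_j$ smallest remaining points otherwise. The last $K_1$ points form $J_1$.

In order one, take $A(t)=e_1t$ and let $G$ be the polynomial (5) with roots $J_1$ on this line. Properties (a) and (b) follow from §3.1, so the matrix $(e_1)$ and the list $\sigma^{(1)}$ realize $J_1$. By Lemma 4 and induction, $\operatorname{diag}(e_j,\dots,e_1)$ and $\sigma^{(j)}$ realize $J_1\cup\dots\cup J_j$.

The space $\mathcal P(\sigma^{(n)})$ consists of the polynomials in $t$ of degree at most $k$. We have thus obtained a path (2) for which, at every point of $J$, the eigenvalue $\delta_1$ is simple and $f=g^Tv$ has a simple zero. Subtract a multiple of $I$ from $A_0$ so that $\delta_1<0$ on $J$, and scale $g$ so that $\|p\|<\Delta$ on $J$.

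At each point of $J$ the smallest branch belongs to $\mathcal I$ and its weight $w_i$ vanishes. So $F_0$ has $N$ distinct real roots, each at least double. Lemma 2 forces $|\mathcal I|=n$ and excludes further roots. For $t\notin J$ all the weights are therefore positive, and Lemma 1 gives (i).

For $t\in J$, Lemma 1 gives the two solutions $p\pm\rho v$, where $\rho=(\Delta^2-\|p\|^2)^{1/2}$. At nearby parameters the solution satisfies $v^Tx=-f/(\delta_1-\lambda)$ with $\lambda<\delta_1$. Since $f$ changes sign, the one-sided limits are these two different points. This proves (ii).

Simple eigenvalues, simple zeros and strict inequalities persist under small perturbations. The last two paragraphs then apply to the perturbed path. □

Taking $g$ small makes every jump as close in length to $2\Delta$ as desired. Since $N$ is largest when $E$ has distinct eigenvalues, Theorems 1 and 2 give the following answer to our question.

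**Corollary 1:** *For $n\ge2$, the largest number of jumps along a straight line in the data $(A,g)$ is $n(n+1)/2$. If $g$ is held fixed, the largest number of jumps with $\delta_1\ne0$ is $n(n-1)/2$.*

## 4 Average-Case Analysis

Typical lines have far fewer jumps. A GOE matrix is symmetric with independent centered Gaussian entries on and above the diagonal, of variance $2$ and $1$ respectively. Its ordered eigenvalues have density proportional to

$$\prod_{i<j}(\delta_j-\delta_i)\exp\Big(-\tfrac14\sum_i\delta_i^2\Big),\tag{13}$$

and $\mathbb E(-\delta_1)\le2\sqrt n$ [3]. Let $\gamma_j$ be the $j/n$ quantile of the semicircle density $\varrho$ on $[-2,2]$. The rigidity theorem [5] implies that, for fixed $\eta>0$ and large $n$,

$$\max_j|\delta_j-\sqrt n\,\gamma_j|\le s:=n^{-1/6+\eta}\tag{14}$$

with probability at least $1-1/n$. The exponent in the next theorem agrees with the noise-sensitivity scale of the extreme eigenvector found in [2].

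**Theorem 3:** *Let $k=1$. Let $A_0,E$ be GOE matrices and $g_0,g_1$ standard Gaussian vectors, all independent. The expected number of real $t$ with $g(t)\perp\mathcal S_1(t)$ is $n^{1/6+o(1)}$. For every $\Delta$, the expected number of jumps is at most this quantity.*

**Proof:** Put $t=\tan\theta$ with $|\theta|<\pi/2$, and multiply the data by $\cos\theta$. For each $\theta$, the matrix $A_0\cos\theta+E\sin\theta$ and its derivative are independent GOE matrices. Almost surely the eigenvalues are simple for all $\theta$, since the matrices with a multiple eigenvalue form an algebraic cone of codimension two.

We count the zeros of the inner product of $(g_0,g_1)$ with the unit vector $(v\cos\theta,v\sin\theta)$. Given the matrices, the expected count is the length of this curve divided by $\pi$ [4]. Its speed is $(1+\|v'\|^2)^{1/2}$. By first-order perturbation theory, the expected count is therefore

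$$Z_n=\mathbb E\Big(1+\sum_{j\ge2}\xi_j^2/d_j^2\Big)^{1/2},\qquad d_j=\delta_j-\delta_1,$$

where the $\xi_j$ are standard Gaussian and independent of each other and of the eigenvalues.

On the event (14) we have $d_2=O(s)$, because $\gamma_2+2=O(n^{-2/3})$. Hence $Z_n\ge c\,n^{1/6-\eta}$ for some $c>0$.

For the upper bound, set

$$R=\sum_{j\ge2}\Big(\frac1{d_j}-\frac1{d_j+s}\Big).$$

A summand is at least $1/(2d_j)$ if $d_j\le s$, and at least $s/(2d_j^2)$ otherwise. Thus $(\sum d_j^{-2})^{1/2}\le2R+(2R/s)^{1/2}$, and Jensen's inequality gives

$$Z_n\le1+2\,\mathbb ER+(2\,\mathbb ER/s)^{1/2}.\tag{15}$$

The derivative of (13) with respect to $\delta_1$ has integral zero over $(-\infty,\delta_2)$. Consequently

$$\mathbb E\sum_{j\ge2}1/d_j=\tfrac12\mathbb E(-\delta_1)\le\sqrt n.$$

On the event (14), $d_j+s\le\sqrt n(\gamma_j+2+\kappa)$ with $\kappa=3s/\sqrt n$. Comparing the sum with an integral, we find

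$$\sum_{j\ge2}\frac1{d_j+s}\ge\sqrt n\int\frac{\varrho(x)\,dx}{x+2+\kappa}-\frac1s\ge\sqrt n\,(1-\sqrt\kappa)-\frac1s,$$

since the integral equals $(2+\kappa-\sqrt{\kappa^2+4\kappa})/2$. Outside this event the sum is nonnegative. It follows that $\mathbb ER=O(n^{1/6+\eta/2})$, and (15) yields $Z_n=O(n^{1/6+\eta})$.

As $\eta$ is arbitrary, the first assertion holds. The second follows from Lemma 1. □

## 5 Examples and Applications

### 5.1 Small Order and Low Rank

For $n=2$, the bound of Corollary 1 is attained by

$$A(t)=\begin{pmatrix}3t&4\\4&-3t\end{pmatrix},\qquad g(t)=\begin{pmatrix}3+t\\3-t\end{pmatrix},\qquad\Delta=1.$$

Here $\det[g,Ag]=6t(t^2-1)$. At $t=-1,0,1$ the vector $g$ is an eigenvector for the larger eigenvalue, which equals $5,4,5$ respectively. At these points $\delta_1<0$ and $\|p\|<1$, so all three are jumps.

Formula (3) also covers directions of low rank, such as quasi-Newton corrections. Fix the gradient and count jumps with $\delta_1\ne0$. The maximum is $n-1$ when $E$ has rank one, and $2n-3$ when $E$ has rank two with distinct nonzero eigenvalues.

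### 5.2 Duality Gaps Under Two Constraints

Let $\psi_0(x)=\frac12x^TA_0x+g_0^Tx$ and $\psi_1(x)=\frac12x^TEx+g_1^Tx$, and consider

$$\min\ \psi_0(x)\qquad\text{s.t.}\quad\|x\|\le\Delta,\quad\psi_1(x)\le c,\tag{16}$$

for $c>\min_{\|x\|\le\Delta}\psi_1(x)$. When $E$ is positive definite this is the Celis–Dennis–Tapia problem. Ai and Zhang [1] characterize the instances that have a Lagrangian duality gap. We can determine how often the gap opens and closes as $c$ varies.

**Corollary 2:** *The values of $c$ for which (16) has a duality gap form a union of at most $N(E,1)$ disjoint open intervals. For every $E$ that is not a multiple of $I$, this number is attained for suitable $A_0,g_0,g_1$.*

**Proof:** Let $V(t)$ be the minimum of $\psi_0+t\psi_1$ on the ball. This function is concave, with superdifferential $\operatorname{conv}\psi_1(X(t))$. Since (1) has no duality gap [12], the dual value of (16) is $\max_{t\ge0}\{V(t)-tc\}$. The maximum is attained, by the assumption on $c$.

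For a maximizer $t$, the gap is zero exactly when some $x\in X(t)$ is feasible and satisfies $t(\psi_1(x)-c)=0$. This always holds if $t=0$, because then $\min\psi_1(X(0))=V'(0+)\le c$. Hence the set in question is

$$\bigcup_{t>0}\big[\operatorname{conv}\psi_1(X(t))\setminus\psi_1(X(t))\big].$$

By Lemma 1, $X(t)$ is connected or has two points. Each nonempty term is therefore an open interval, and these intervals are disjoint by concavity.

Each such $t$ is a jump. Indeed, $\psi_1$ is constant on $X(t')$ at the dense set of points $t'$ where $V$ is differentiable, so continuity at $t$ would make it constant on $X(t)$. Theorem 1 now gives the bound.

Conversely, apply Theorem 2 with $k=1$ and $J\subset(0,\infty)$. At $t\in J$ we have $v'=-(A-\delta_1I)^\dagger Ev$, so $f'=g_1^Tv+p^TEv$. Thus

$$\psi_1(p+\rho v)-\psi_1(p-\rho v)=2\rho f'(t)\ne0,$$

and every point of $J$ contributes an interval. □

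### 5.3 Segments on the Boundary of a Numerical Range

The numerical range of a complex matrix $C$ is $\{y^*Cy:\|y\|=1\}$. Gau and Wu [6] give linear bounds, under additional hypotheses on $C$, for the number of line segments on its boundary. One more bordering shows that no linear bound holds in general.

**Corollary 3:** *For every $n\ge2$ there is a complex symmetric matrix of order $2n+1$ whose numerical range has at least $n(n+1)$ distinct boundary segments.*

**Proof:** Take a straight line from Theorem 2 with $|J|=n(n+1)/2$. Fix $\alpha$ larger than $\delta_1-g^Tp$ at every point of $J$; this quantity is the critical value of [13, Lemma 4]. Let $\lambda_1(t)$ be the smallest eigenvalue of $B_\alpha(t)$.

For $t\in J$, a Schur complement shows that $B_\alpha-\delta_1I$ is positive semidefinite, with kernel spanned by $(0,v^T)^T$. So $\lambda_1=\delta_1$ is simple there. For nearby $t\notin J$, this vector has Rayleigh quotient $\delta_1$ and is not an eigenvector, so $\lambda_1<\delta_1$.

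Thus $\delta_1-\lambda_1$ is analytic near each point of $J$ and has a strict local minimum of zero there. It crosses a sufficiently small level $\eta>0$ with nonzero derivative on both sides of each such point.

Write $\operatorname{diag}(B_\alpha(t),A(t)-\eta I)=C_0+tC_1$. Its smallest eigenvalue, $\min\{\lambda_1,\delta_1-\eta\}$, is nondifferentiable at $2|J|$ points or more. This eigenvalue is also the minimum of $\operatorname{Re}\zeta+t\operatorname{Im}\zeta$ over the numerical range of $C_0+iC_1$, which is convex. At each point of nondifferentiability the minimum is attained on a segment, and distinct values of $t$ give distinct segments. □

## 6 Conclusions

We have determined the largest number of jumps of the trust-region solution along a line, for every direction of the Hessian other than a multiple of the identity. Requiring the roots of the controllability determinant to be real, and to belong to the smallest eigenvalue, does not reduce their maximum number or restrict their positions. A method that follows the global solution between two instances may therefore meet $n(n+1)/2$ discontinuities, and a sufficiently small perturbation of the data will not remove them.

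The construction uses a succession of small parameters, and we have no useful lower bound on their size. It remains open how many jumps are unavoidable when solutions are required only to a fixed tolerance. The corresponding maximum for a prescribed sparsity pattern, such as tridiagonal $A(t)$, is also not settled here.

## References

[1] W. Ai and S. Zhang, Strong duality for the CDT subproblem: a necessary and sufficient condition, *SIAM J. Optim.* 19 (2009).

[2] C. Bordenave, G. Lugosi and N. Zhivotovskiy, Noise sensitivity of the top eigenvector of a Wigner matrix, *Probab. Theory Related Fields* 177 (2020).

[3] K. R. Davidson and S. J. Szarek, Local operator theory, random matrices and Banach spaces, in *Handbook of the Geometry of Banach Spaces*, Vol. I, North-Holland, 2001.

[4] A. Edelman and E. Kostlan, How many zeros of a random polynomial are real?, *Bull. Amer. Math. Soc.* 32 (1995).

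[5] L. Erdős, H.-T. Yau and J. Yin, Rigidity of eigenvalues of generalized Wigner matrices, *Adv. Math.* 229 (2012).

[6] H.-L. Gau and P. Y. Wu, Line segments and elliptic arcs on the boundary of a numerical range, *Linear Multilinear Algebra* 56 (2008).

[7] A. Harnack, Ueber die Vieltheiligkeit der ebenen algebraischen Curven, *Math. Ann.* 10 (1876).

[8] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed., Springer, 1976.

[9] M. Kummer, S. Naldi and D. Plaumann, Spectrahedral representations of plane hyperbolic curves, *Pacific J. Math.* 303 (2019).

[10] G. M. Lee, N. N. Tam and N. D. Yen, Stability of linear-quadratic minimization over Euclidean balls, *SIAM J. Optim.* 22 (2012).

[11] J. J. Moré and D. C. Sorensen, Computing a trust region step, *SIAM J. Sci. Statist. Comput.* 4 (1983).

[12] F. Rendl and H. Wolkowicz, A semidefinite framework for trust region subproblems with applications to large scale minimization, *Math. Programming* 77 (1997).

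[13] S. A. Santos and D. C. Sorensen, *A new matrix-free algorithm for the large-scale trust-region subproblem*, technical report, Rice University, 1995. Revised version, with M. Rojas, in *SIAM J. Optim.* 11 (2001).

[14] D. C. Sorensen, Minimization of a large-scale quadratic function subject to a spherical constraint, *SIAM J. Optim.* 7 (1997).
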